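# The Stabilizability Threshold of MIMO Networked Control Systems with a Large-Battery Energy Harvesting Sensor and Low-Rate Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable vector plant is controlled over an i.i.d. MIMO fading channel, known at both ends, through an energy harvesting sensor that can never spend more than its battery holds. Cai and Lau gave a sufficient condition for mean-square stability of this system. We find the exact threshold for large batteries, when nonlinear policies are allowed and the sensor may send one noiseless bit every $T$ slots, for any finite $T$. The threshold is given by an explicit index $\Gamma_T$, built from the plant eigenvalues, the Laplace transform of the i.i.d. harvest, and the channel singular values. If $\Gamma_T<1$ and the plant noise and initial state have a finite moment of order greater than two, every sufficiently large finite battery supports a stabilizing policy. If $\Gamma_T>1$ and the plant noise has a bounded density, no policy stabilizes the plant with any battery. The earlier condition implies $\Gamma_T<1$ for every $T$, but not conversely. We do not determine the smallest sufficient battery or decide the case $\Gamma_T=1$.

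## I. Introduction

In a networked control system (NCS) with an energy harvesting sensor, the feedback path can fail in three ways: the channel fades, the harvest dries up, or channel noise forces the sensor to drain its battery. An unstable plant amplifies each long failure exponentially. Mean-square stability is therefore decided by rare events, and the average harvest does not characterize it.

Cai and Lau [1] designed a MIMO precoder for such an NCS by Lyapunov optimization. Their stability theorem [1, Theorem 2] requires $\mathbb E[1/\alpha]+1/\theta$ to be small, where $\alpha$ is the harvest per slot and $\theta$ is the battery capacity. It has no converse, and it never applies if the harvest is zero with positive probability.

Later exact results concern other constraints. Watkins et al. [2] treat harvesting over a packet link with a fixed energy per packet. They test the stability of a given memoryless policy and settle stabilizability for scalar plants. Under an *average* power constraint, thresholds are known for scalar plants over fading channels [3], [4], and linear codes over static MIMO channels are studied in [5], [6]. Noiseless links of random rate are treated in [7]. The closest work in method is that of Sahai [8]. For a scalar plant and a discrete memoryless channel, he showed that a low-rate noiseless side channel makes the limit set by Gallager's function $E_0$ [9] achievable. To our knowledge, no threshold was known for a Gaussian link under a battery constraint, even with a scalar plant.

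Our contributions are as follows.

- **Exact Large-Battery Threshold:** Under the signaling and noise assumptions of Section II, $\Gamma_T<1$ is sufficient and $\Gamma_T\le1$ is necessary for stabilizability with some finite battery (Theorem 1). The plant is any controllable pair, and the i.i.d. fading and harvest laws are arbitrary.
- **A Policy with Little Side Information:** The controller of [1] is given a saturation bit and the effective precoding gain in every slot. Ours needs only the channel state and one bit every $T$ slots. Unlike the precoder of [1], our encoder acts nonlinearly on the state even when it does not saturate.
- **Comparison:** Every system certified by [1, Theorem 2] has $\Gamma_T<1$ for all $T$ (Proposition 1), although our construction may need a larger battery. For the system simulated in [1], we find the critical harvest rate in closed form. We also show that the side bits cannot be removed entirely (Proposition 2).

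Several tools are borrowed. Supervision by noiseless bits comes from [8], and feedback through the plant from [10]. The code is of Schalkwijk–Kailath type [11], whose behavior under a peak energy constraint was studied by Wyner [12]. The overflow penalty follows Nair and Evans [13], and the quadratic battery term follows [1], [14]. Serving the most uncertain mode first is analogous to the scheduling rule of [15]. The converse combines a Hölder argument of the kind used by Arıkan [16] with an estimate of Falconer's type [17].

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced norm. The eigenvalues of $\mathbf A$ are $\mu_i(\mathbf A)$, in order of decreasing modulus, and $\mathcal M(\mathbf A)=\prod_i\max\{1,|\mu_i(\mathbf A)|\}$. The letter $C$ denotes finite constants that do not depend on time.

## II. System Model

The plant, channel and energy queue are those of [1].

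### A. Plant and Channel Model

The plant state $\mathbf x(n)\in\mathbb R^K$ and the received signal obey
$$\mathbf x(n+1)=\mathbf A\mathbf x(n)+\mathbf B\mathbf u(n)+\mathbf w(n),\qquad \mathbf y(n)=\mathbf H(n)\mathbf s(n)+\mathbf z(n).$$
Here $(\mathbf A,\mathbf B)$ is controllable, $\mathbf s(n)\in\mathbb C^{N_s}$ is the transmitted vector, and $\mathbf z(n)\sim\mathcal{CN}(0,\mathbf I_{N_c})$. The singular values of $\mathbf H$ are $\pi_1\ge\dots\ge\pi_{N_0}$, where $N_0=\min\{N_s,N_c\}$.

### B. Energy Queue Model

With slot length $\tau$, harvest $\alpha(n)\ge0$ and a fixed finite initial charge $E(0)\le\theta$, the battery obeys
$$\tau\|\mathbf s(n)\|^2\le E(n),\qquad E(n+1)=\min\{E(n)-\tau\|\mathbf s(n)\|^2+\alpha(n),\ \theta\}.\tag{1}$$
Each of the sequences $\mathbf w,\mathbf H,\mathbf z,\alpha$ is i.i.d., and these sequences and $\mathbf x(0)$ are mutually independent. The first assumption below is used only for sufficiency, and the second only for necessity. Both hold for nondegenerate Gaussian noise and a deterministic initial state.

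**Assumption 1** *(Moments).* For some $q>2$, $\mathbb E\|\mathbf w(0)\|^q+\mathbb E\|\mathbf x(0)\|^q<\infty$.

**Assumption 2** *(Density).* The vector $\mathbf w(0)$ has a bounded density on $\mathbb R^K$.

### C. Information Structures

In slot $n$ the sensor knows $\mathbf x,\mathbf H,E$ up to time $n$. It chooses $\mathbf s(n)$ so that (1) holds for every value of these observations. When $T$ divides $n+1$, it also sends a noiseless *flag* $\gamma(n)\in\{0,1\}$. The value $T=\infty$ means that there are no flags.

The controller chooses $\mathbf u(n)$ from $\mathbf y,\mathbf H$ and the flags up to time $n$. It observes neither the harvest nor the battery, and no link returns $\mathbf y$ to the sensor. A *policy* is any collection of measurable rules of this form.

### D. Stability and the Stability Index

**Definition 1** *(Stability [1]).* A policy stabilizes the plant if $\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\|\mathbf x(t)\|^2<\infty$.

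Let $a_i=\max\{1,|\mu_i(\mathbf A)|\}$. For $\rho\in[2/K,2]$ and $\kappa\in(0,\infty]$, put
$$\mathcal M_\rho=\max\Big\{\prod_{i=1}^K a_i^{p_i}:\ 0\le p_i\le\rho,\ \sum_ip_i=2\Big\},$$
$$G_\rho(\kappa)=\begin{cases}\dfrac{(1+\rho)^{1+\rho}}{\rho^\rho}\,\kappa^\rho(1-\kappa),&\kappa\le\dfrac{\rho}{1+\rho},\\[2mm] 1,&\text{otherwise.}\end{cases}$$
The quantity $\mathcal M_\rho$ runs from $\mathcal M(\mathbf A)^{2/K}$ to $a_1^2$. The function $G_\rho$ takes values in $(0,1]$. It plays the role of $e^{-E_0(\rho)}$ for one eigenchannel when energy is priced.

**Definition 2** *(Stability Index).*
$$\boxed{\ \Gamma_T=\sup_{2/K\le\rho\le2,\ \lambda>0}\ \mathcal M_\rho\;2^{-\rho/T}\;\mathbb E\big[e^{-\lambda\alpha/\tau}\big]\;\mathbb E\Big[\prod_{j=1}^{N_0}G_\rho\big(\lambda/\pi_j^2\big)\Big]\ }\tag{2}$$

## III. Policy Design via a Multiplicative Lyapunov Function

In this section $T<\infty$, Assumption 1 holds, and energy is rescaled so that $\tau=1$. Fix numbers $\Gamma_T<\Gamma_1<\Gamma_2$. The policy will choose $\rho$ from the uncertainty about the plant and $\lambda$ from the battery level.

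### A. Design Constants

Let $\tilde\alpha=\min\{\alpha,\bar\alpha\}$ and $g_j=\min\{\pi_j^2,\bar g\}$, and define
$$\varphi(\lambda)=\mathbb E e^{-\lambda\tilde\alpha},\qquad\psi(\rho,\lambda)=\mathbb E\prod_jG_\rho(\lambda/g_j).$$
These exceed the two expectations in (2) by at most $\Pr(\alpha>\bar\alpha)$ and $\Pr(\pi_1^2>\bar g)$, uniformly in $\rho$ and $\lambda$. We may therefore fix large $\bar\alpha,\bar g$, and then a small $\beta\in(0,\bar g]$, such that
$$e^{2\beta\bar\alpha}\,\mathcal M_\rho\,2^{-\rho/T}\varphi(\lambda)\psi(\rho,\lambda)\le\Gamma_1\quad\text{for all }\rho,\lambda.\tag{3}$$
Put $J=\lceil\bar g/\beta\rceil+1$, $\bar\Lambda=(\bar g/\beta)^{1/2}$, $D=2N_0$ and $n_0=T\max\{J,D,K\}$.

Time is divided into frames of $m$ slots, where $m>3n_0$ is a multiple of $T$. A frame consists, in order, of $n_0$ header slots, $m'=m-3n_0$ data slots, $n_0$ parity slots and $n_0$ control slots.

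Choose real coordinates in which $\mathbf A$ is block diagonal and all eigenvalues of the $j$th block $\mathbf A_j$ share one value $\bar a_j$ of $\max\{1,|\mu|\}$. Let $d_j$ be the size of $\mathbf A_j$, and let $\mathbf x_j$ be the corresponding part of the state. By the Jordan form, there is $C_A\ge1$ such that, for all $m$,
$$\chi_j:=C_Am^K\bar a_j^{\,m}\ge4\|\mathbf A_j^m\|_\infty.$$
Let $\chi=\max_j\chi_j$ and $\zeta=\max\{1,(2\chi^2\Gamma_1^{-m})^{1/(q-2)}\}$. The frame length $m$ and two further constants $L_{\min},W$ are chosen in Appendix B.

### B. Dynamic Ranges and the Lyapunov Function

Both ends keep a range $L_j$ for each block, initially $L_{\min}$. At the start of a frame, define
$$r=\max_j\frac{\|\mathbf x_j\|_\infty}{L_j},\qquad\omega(r)=\begin{cases}1,&r\le1,\\(\zeta r)^q,&r>1,\end{cases}$$
$$\Phi(L)=\Big(\sum_jd_jL_j^{1/m^2}\Big)^{2m^2},\qquad f(E)=\frac{\bar g(\theta-E)^2}{\theta}.$$
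The Lyapunov function is
$$V=\Phi(L)\,\omega(r)\,e^{f(E)}.$$
It dominates both $\max_jL_j^2$ and $\|\mathbf x\|_\infty^2$.

Let $j^*$ index a largest range, with ties here and below broken by a fixed rule. The parameters of the frame are
$$p_j=\frac{2L_j^{1/m^2}}{\sum_id_iL_i^{1/m^2}},\quad\rho=p_{j^*},\quad\lambda=\min\Big\{\frac{2\bar g(\theta-E)}{\theta},\bar g\Big\},\quad\ell=\Big\lceil\frac\lambda\beta\Big\rceil+1.$$
Then $\sum_jd_jp_j=2$, $\rho=\max_jp_j\in[2/K,2]$ and $1\le\ell\le J$. The quantized price $\lambda_\ell=\ell\beta$ satisfies
$$\lambda_\ell-2\beta\le\lambda\le(1-1/J)\lambda_\ell.\tag{4}$$

If $r>1$, the frame is an *overflow frame*. The header flags announce this, $\mathbf s$ and $\mathbf u$ are zero throughout, and each range becomes $L_j^+=\zeta\chi_jL_j$. A superscript $+$ marks values at the start of the next frame.

If $r\le1$, the frame is *regular*. The header flags carry $\ell$, and the frame proceeds as follows.

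### C. Water-Filling Feedback Code

**Message.** Map the coordinates of $\mathbf x_{j^*}$, sampled at the start of the frame, affinely from $[-L_{j^*},L_{j^*}]$ to $[0,1]$. Interleave their binary expansions into one string. The flags of the data slots carry its first $m'/T$ bits. Deal the remaining bits cyclically to $D$ streams. For each stream, let $v_0\in[0,1]$ be the number having these binary digits.

**Subchannels.** In a data slot, the singular value decomposition gives two real subchannels $Y=X+Z$ for each $\pi_j$, with independent $Z\sim\mathcal N(0,1)$. A nonzero input $X$ costs energy $X^2/(2\pi_j^2)$. Give such a subchannel the coefficients
$$\kappa=\min\Big\{\frac{\lambda_\ell}{g_j},\frac\rho{1+\rho}\Big\},\quad\Lambda=\sqrt{\frac{\rho}{(1+\rho)\kappa}},\quad c=\sqrt{1-\frac1{(1+\rho)(1-\kappa)}},\quad h=\frac c{\kappa\Lambda}.\tag{5}$$
If $\kappa=\rho/(1+\rho)$, then $\Lambda=1$ and $c=h=0$, so the subchannel is idle.

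**Transmission.** Each stream has a sensor variable $v$, a controller estimate $\hat v$ and a common gain $P$, initially $v_0$, $0$ and $1$. In each data slot, the streams in increasing order of $P$ are matched to the subchannels in decreasing order of $\Lambda$. The sensor sends $X=hv$. The controller rounds $Y$ to the nearest $\hat Y\in\eta\mathbb Z$, where $\eta=1/(2Dm^4)$. The updates, in order, are
$$P\leftarrow\Lambda P,\qquad\hat v\leftarrow\hat v+c\hat Y/P,\qquad v\leftarrow\Lambda v-c\hat Y.\tag{6}$$
If some stream reaches $|v|>2m^2$, the sensor sets $\mathbf s=0$ for the rest of the frame.

**Feedback through the plant.** Let $\iota:\mathbb Z^D\to\{0,1,\dots\}$ enumerate $\mathbb Z^D$ in order of increasing maximum norm. Fix $\mathbf u_0$ with $\|\mathbf B\mathbf u_0\|=3W$. In a data slot the controller applies $\mathbf u(n)=\iota(\hat{\mathbf Y}/\eta)\mathbf u_0$, where $\hat{\mathbf Y}$ lists the $D$ rounded outputs. The sensor finds the nonnegative integer multiple of $\mathbf B\mathbf u_0$ nearest to $\mathbf x(n+1)-\mathbf A\mathbf x(n)$ and uses the corresponding $\hat{\mathbf Y}$ in (6). This value is correct whenever $\|\mathbf w(n)\|\le W$.

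**Decoding.** Let $P_{\min}$ be the smallest final gain, and put
$$N_1=\max\{0,\lfloor\log_2(P_{\min}/(8m^2))\rfloor\},\qquad N=m'/T+DN_1.$$
If $N_1\ge1$, the parity flags carry the $N_1$th digit of each stream. The controller reads the first $N_1$ digits of a stream from the integer in $[0,2^{N_1})$ that has this parity and lies in $[2^{N_1}\hat v-\frac54,\,2^{N_1}\hat v+\frac14]$. There is at most one such integer, and $0$ is used if there is none. This gives an estimate of the first $N$ bits of the string.

Let $U$ be the energy spent in the frame. Let $\mathcal Z$ be the event that $|Z|\le m$ in all $Dm'$ subchannel uses, and $\mathcal W$ the event that $\|\mathbf w(n)\|\le W$ in all data slots. Write $\prod\Lambda$ for the product over all subchannel uses.

**Lemma 1** *(Rate and Energy of the Code).* Condition on the history before a regular frame.

1. $U\le\bar U:=2Dm^5/\beta$, and $U=0$ if $E<\theta/2$.
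2. $2^{m'/T}(16m^2\bar\Lambda)^{-D}\prod\Lambda\le2^N\le(2\bar\Lambda^D)^m$.
3. On $\mathcal Z\cap\mathcal W$, all $N$ bits are decoded correctly.
4. There is a function $U^\circ\ge0$ of the frame's channel matrices and channel noises such that $\lambda_\ell U\le U^\circ+1$ on $\mathcal W$, and
$$\mathbb E\Big[e^{U^\circ}\prod\Lambda^{-\rho}\Big]\le e^{D/2}\,\psi(\rho,\lambda_\ell)^{m'}.\tag{7}$$

*Proof:* See Appendix A.

**Remark 1** *(Structure of the Solution).* Eigenchannel $j$ contributes $[\ln(\rho g_j/((1+\rho)\lambda_\ell))]^+$ nats to $\ln\prod\Lambda$. As in [1], this is event-driven water-filling. The water level rises with the battery charge, and also as the uncertainty concentrates in fewer directions.

### D. Control Action and Lyapunov Drift

Let $\hat{\mathbf x}_{j^*}$ be the center of the cell described by the $N$ decoded bits, and set the other blocks of $\hat{\mathbf x}$ to zero. By controllability, the last $K$ inputs of the frame can make the total contribution of the frame's inputs to $\mathbf x^+$ equal to $-\mathbf A^m\hat{\mathbf x}$. Choose them as fixed linear functions of $\hat{\mathbf x}$ and the data-slot inputs. All remaining inputs are zero. Then
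$$\mathbf x^+=\mathbf A^m(\mathbf x-\hat{\mathbf x})+\tilde{\mathbf w},\tag{8}$$
where $\tilde{\mathbf w}$ is the accumulated plant noise of the frame. In an overflow frame, (8) holds with $\hat{\mathbf x}=0$.

After a regular frame, the ranges become
$$L_{j^*}^+=\max\{L_{\min},\ \chi_{j^*}L_{j^*}2^{-N/d_{j^*}}\},\qquad L_j^+=\chi_jL_j\quad(j\ne j^*).\tag{9}$$
They depend only on flags and channel matrices, so both ends agree on them even after a decoding error.

**Lemma 2** *(Lyapunov Drift).* There are $m,L_{\min},W$ such that, for every finite
$$\theta\ge\theta_0:=\max\{2\bar U,\ \bar g(\bar U^2+m^2\bar\alpha^2)\},$$
the policy obeys (1), and in every frame
$$\mathbb E[V^+\mid\text{history}]\le\Gamma_2^{\,m}V+C.$$

*Proof:* See Appendix B.

## IV. Stability Analysis

### A. The Threshold

**Theorem 1** *(Stabilizability Threshold).* Consider the system and policies of Section II.

**(a)** Let $T<\infty$ and let Assumption 1 hold. For every $\Gamma'>\Gamma_T$ there is $\theta_0<\infty$ such that, for every finite $\theta\ge\theta_0$ and every initial charge, some policy achieves
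$$\mathbb E\|\mathbf x(n)\|^2\le C\big(1+(\Gamma')^n\big)\quad\text{for all }n.$$
In particular, if $\Gamma_T<1$, then $\sup_n\mathbb E\|\mathbf x(n)\|^2<\infty$ is achievable with every sufficiently large finite battery.

**(b)** Let $T\le\infty$ and $\theta\le\infty$, and let Assumption 2 hold. Every policy satisfies
$$\liminf_{n\to\infty}\big(1+\mathbb E\|\mathbf x(n)\|^2\big)^{1/n}\ge\Gamma_{T,\theta}\ge\Gamma_T,$$
where $\Gamma_{T,\theta}$ is (2) with $\alpha$ replaced by $\min\{\alpha,\theta\}$. In particular, if $\Gamma_T>1$, no policy stabilizes the plant. This remains true if the sensor sees all past channel outputs and both ends know the whole fading and harvest sequences in advance.

*Proof:* See Appendix C.

The theorem has the following design consequences.

- *Harvest requirement:* The harvest enters the threshold only through its Laplace transform. Slots without harvest are allowed, but taking $\rho=2$ and $\lambda\to\infty$ shows that $\Pr(\alpha=0)\le4^{1/T}a_1^{-2}$ is necessary.
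- *Battery requirement:* The necessary condition $\Gamma_{T,\theta}\le1$ bounds the capacity from below. The sufficient capacity in Lemma 2 has not been optimized.
- *Signaling requirement:* Since $\Gamma_T\le\Gamma_\infty\le4^{1/T}\Gamma_T$, the condition $\Gamma_\infty<1$ suffices however rare the flags are. If $\Gamma_\infty>1$, stabilization fails once they are rare enough.

### B. Comparison with the Earlier Condition

For $K\le N_0$, the condition of [1, Theorem 2] is
$$\mathbb E\Big[\frac1\alpha\Big]+\frac1\theta<\max_\xi\frac{1-(\varepsilon+K\Pr(\tilde\pi<\xi))\,\mathcal M(\mathbf A\mathbf A^\top)}{\delta^2K\tau\,\mathbb E[\tilde\pi^{-1}\mid\tilde\pi\ge\xi]\,\mathcal M(\mathbf A)\,\mathcal M(\mathbf A\mathbf A^\top)}.\tag{10}$$
Here $\varepsilon\in(0,1)$ and $\tilde\pi=\pi_I/\sum_{j\le K}\pi_j^{-1}$, where the unordered singular value $\pi_I$ has $I$ independent and uniform on $\{1,\dots,K\}$. Further,
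$$\delta=\sqrt{2/\varepsilon}\,(1+\|\mathbf A_c\|\Theta)\,\|\mathbf B\boldsymbol\Psi\|\,\|\mathbf A\|,\qquad\mathbf A_c=\mathbf A-\mathbf B\boldsymbol\Psi\mathbf A,$$
for a stabilizing gain $\boldsymbol\Psi$. The number $\Theta$ is the positive root of
$$\mu_{\min}(\mathbf Q-\mathbf A_c^\top\mathbf Q\mathbf A_c)\,\Theta^2=2\|\mathbf A_c^\top\mathbf Q\|\Theta+\|\mathbf Q\|,$$
with $\mathbf Q$ and $\mathbf Q-\mathbf A_c^\top\mathbf Q\mathbf A_c$ positive definite.

**Proposition 1** *(Comparison).* Suppose that $\mathbf A$ has spectral radius at least one. If (10) holds for some $\theta$, then $\Gamma_\infty<1$.

*Proof:* See Appendix D.

Example 1 below shows that the converse fails.

### C. The Role of the Flags

**Proposition 2** *(Theorem 1(a) Fails for $T=\infty$).* Let $K=1$, $\mathbf A=a>1$, $\mathbf B=1$ and $\mathbf x(0)=0$. Let $\mathbf H\ne0$ and $\alpha$ be deterministic. Then $\Gamma_\infty<1$ for large $\alpha$. Yet for every $\alpha$ there is a noise law satisfying Assumptions 1 and 2 under which no policy without flags stabilizes the plant, for any $\theta$.

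*Proof:* See Appendix E.

## V. Examples

**Example 1** *(The System Simulated in [1]).* Let $\mathbf A=\begin{pmatrix}1.3&0.1\\-0.2&1.2\end{pmatrix}$ and $\tau=0.01$. Let $\mathbf H$ be $2\times3$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\alpha$ be Poisson with mean $\nu$. Since $\mathbb E[1/\alpha]=\infty$, condition (10) fails for every $\nu$.

Both eigenvalues have squared modulus $1.58$, so $\mathcal M_\rho=1.58$ on $[1,2]$. For $\kappa\le\rho/(1+\rho)$ we have $\partial_\rho\ln G_\rho(\kappa)=\ln(\kappa(1+\rho)/\rho)\le0$. Thus $G_\rho(\kappa)\le4\kappa(1-\kappa)\le\frac12$ when $\kappa\le\frac18$. Also $\Pr(\pi_1^2\ge8\lambda)\ge\Pr(|\mathbf H_{11}|^2\ge8\lambda)=e^{-8\lambda}$.

For $\nu\le\frac12$, the product of the two expectations in (2) is therefore at most
$$\exp\big(-\nu+\nu e^{-100\lambda}-\tfrac12e^{-8\lambda}\big)\le e^{-\nu},$$
and it tends to $e^{-\nu}$ as $\lambda\to\infty$. Hence $\Gamma_T=1.58\cdot2^{-1/T}e^{-\nu}$ in this range. Since $\Gamma_T$ is nonincreasing in $\nu$,
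$$\Gamma_T<1\iff\nu>\ln1.58-\frac{\ln2}{T}.$$
With a large enough battery, a mean harvest of $0.46$ per slot suffices for every finite $T$.

**Example 2** *(Cost of the Pathwise Constraint).* Take a scalar plant $a>1$, one antenna at each end, and constant fading and harvest. Put $\mathsf{snr}=\pi_1^2\alpha/\tau$. Choosing $\lambda=2\pi_1^2/3$ in (2) shows that stability requires
$$\ln a\le\frac{\mathsf{snr}}3+\frac{\ln2}T.$$
At low SNR, the Gaussian link thus contributes at most about one third of its capacity $\ln(1+\mathsf{snr})$, even with an infinite battery.

## VI. Conclusion

With flags at any positive rate and under Assumptions 1 and 2, the index $\Gamma_T$ decides whether some finite battery permits mean-square stabilization, except when $\Gamma_T=1$. The threshold for a prescribed battery remains open. So does the threshold without flags under light-tailed plant noise.

## Appendix

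### A. Proof of Lemma 1

Put $b=(1-c^2)/\Lambda$. From (5) we get $\Lambda^2=1-c^2+c^2/\kappa$, and hence
$$\Lambda=b+ch,\qquad\kappa h^2+\frac{b^2}{1-c^2}=1,\qquad\Lambda^{-\rho}(1-c^2)^{-1/2}=G_\rho(\kappa)^{1/2}.\tag{11}$$
Also $0\le b\le1$, $0\le c<1$, $1\le\Lambda\le\bar\Lambda$ and $h\le\bar\Lambda$.

*Part 1.* If $h\ne0$, then $\kappa=\lambda_\ell/g_j$, so one use costs at most $\kappa h^2v^2/(2\lambda_\ell)\le2m^4/\beta$. There are at most $Dm$ uses. If $E<\theta/2$, then $\lambda_\ell>\bar g$ and every subchannel is idle.

*Part 2.* We claim that the ratio of any two gains never exceeds $\bar\Lambda$. If the gains $P\le P'$ are matched to $\Lambda\ge\Lambda'$, then
$$\frac{P'\Lambda'}{P\Lambda}\le\frac{P'}P,\qquad\frac{P\Lambda}{P'\Lambda'}\le\bar\Lambda.$$
The claim follows by induction, and so $P_{\min}^D\ge\bar\Lambda^{-D}\prod\Lambda$. Now use $P_{\min}/(16m^2)\le2^{N_1}\le\bar\Lambda^m$.

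*Part 3.* On $\mathcal W$, both ends use the same $\hat Y$, so (6) preserves the identity $v=P(v_0-\hat v)$. Until the sensor stops, (11) gives
$$v\leftarrow bv-cZ-c(\hat Y-Y).\tag{12}$$
On $\mathcal Z\cap\mathcal W$ it follows that $|v|\le1+m(m+1)\le2m^2$ throughout, and the sensor never stops. If $N_1\ge1$, then $|v_0-\hat v|\le2m^2/P_{\min}\le2^{-N_1}/4$. The integer $i$ formed by the first $N_1$ digits satisfies $i\le2^{N_1}v_0\le i+1$. It therefore lies in the decoding interval, and it has the announced parity.

*Part 4.* For each stream, define $v^\circ$ by $v^\circ\leftarrow bv^\circ-cZ$, starting from $v_0$. Put $U^\circ=\frac12\sum\kappa h^2(v^\circ)^2$, summed over all uses, with $v^\circ$ taken before the update.

On $\mathcal W$, (12) gives $|v-v^\circ|\le m\eta$ until the sensor stops. Every transmitted $v$ has $|v|\le2m^2$, so $v^2\le(v^\circ)^2+4m^3\eta$. Since $\kappa h^2\le1$,
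$$\lambda_\ell U\le U^\circ+2Dm^4\eta=U^\circ+1.$$

A Gaussian integral gives $\mathbb Ee^{(bv-cZ)^2/2}=(1-c^2)^{-1/2}e^{b^2v^2/(2(1-c^2))}$. By (11), for every real $v$,
$$\Lambda^{-\rho}\,\mathbb E\exp\Big(\frac{\kappa h^2v^2}2+\frac{(bv-cZ)^2}2\Big)=G_\rho(\kappa)^{1/2}e^{v^2/2}.\tag{13}$$
Condition on the channel matrices of the frame. The coefficients and the matching are then fixed, and the noises $Z$ are i.i.d. Apply (13) to each stream, from its last use back to its first. Dropping the nonnegative terminal terms and using $v_0^2\le1$, we obtain
$$\mathbb E\Big[e^{U^\circ}\prod\Lambda^{-\rho}\ \Big|\ \text{channel matrices}\Big]\le e^{D/2}\prod G_\rho(\kappa)^{1/2}.$$
Each singular value appears twice in each slot. Averaging over the i.i.d. matrices gives (7). ∎

### B. Proof of Lemma 2

All expectations are conditional on the history before the frame. Constants in $O(\cdot)$ do not depend on that history or on $m,L_{\min},W,\theta$. Let
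$$\Omega=(1+2\zeta e_w)^q,\qquad e_w=\|\tilde{\mathbf w}\|_\infty/L_{\min}.$$
For each $m$, Assumption 1 lets us choose $L_{\min}$ so that $\mathbb E\Omega\le2$.

*Step 1: Battery.* By Lemma 1, energy is spent only in frames with $E\ge\theta/2\ge\bar U\ge U$. Hence (1) holds.

Let $S\le m\bar\alpha$ be the sum of $\tilde\alpha(n)$ over the frame. Induction over the slots gives $E^+\ge\min\{E+S,\theta\}-U$. Thus $0\le\theta-E^+\le\max\{\theta-E-S,0\}+U$, and
$$(\theta-E^+)^2\le(\theta-E)^2+S^2+U^2+2(\theta-E)(U-S).$$
We have $\theta\ge\theta_0$, and $U=0$ whenever $\lambda<2\bar g(\theta-E)/\theta$. Therefore
$$f(E^+)-f(E)\le1+\lambda(U-S).\tag{14}$$

*Step 2: Overflow penalty.* Correct decoding gives $\|\mathbf x_{j^*}-\hat{\mathbf x}_{j^*}\|_\infty\le2L_{j^*}2^{-N/d_{j^*}}$. In any regular frame this error is at most $2L_{j^*}$. By (8), the range updates and $\chi_j\ge4\|\mathbf A_j^m\|_\infty$, we get the following bounds.

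| Frame | Bound on $r^+$ | Bound on $\omega(r^+)$ |
|---|---|---|
| Regular, decoded correctly | $\frac12+e_w$ | $\Omega$ |
| Regular, in all cases | $2^{N-1}+e_w$ | $(\zeta2^N)^q\,\Omega$ |
| Overflow | $r/(4\zeta)+e_w$ | $r^q\Omega=\zeta^{-q}\omega(r)\,\Omega$ |

In the first row, $r^+>1$ forces $r^+\le2e_w$. The other rows use $\omega(r^+)\le\max\{1,\zeta r^+\}^q$.

*Step 3: Overflow frames.* Here $E^+\ge E$ and $\Phi(L^+)\le\zeta^2\chi^2\Phi(L)$. By the choice of $\zeta$,
$$\mathbb EV^+\le2\chi^2\zeta^{2-q}V\le\Gamma_1^mV.$$

*Step 4: Regular frames with small ranges.* Suppose that $L_{j^*}\le(2\bar\Lambda^D)^mL_{\min}$. Then $L^+$, $N$ and $f(E^+)$ are bounded by constants. Hence $\mathbb EV^+\le C$.

*Step 5: Other regular frames.* By part 2 of Lemma 1, the floor $L_{\min}$ in (9) is inactive. Put $\Delta_j=\ln(L_j^+/L_j)$, so that $|\Delta_j|=O(m)$. Hoeffding's lemma for the probabilities $d_jp_j/2$ gives
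$$\ln\frac{\Phi(L^+)}{\Phi(L)}=2m^2\ln\sum_j\frac{d_jp_j}2e^{\Delta_j/m^2}\le\sum_jd_jp_j\Delta_j+\frac{\max_j\Delta_j^2}{m^2}.$$
The last term is $O(1)$. The sum before it equals $\sum_jd_jp_j\ln\chi_j-\rho N\ln2$. Since $p_j\le\rho$, we have $\prod_j\bar a_j^{\,d_jp_j}\le\mathcal M_\rho$. Together with (14), this yields
$$V^+/V\le m^{O(1)}\,\mathcal M_\rho^m\,2^{-\rho N}e^{\lambda U}e^{-\lambda S}\,\omega(r^+).\tag{15}$$
We split the expectation of (15) over three events. The channel variables, $S$ and $\Omega$ are mutually independent.

On $\mathcal Z\cap\mathcal W$, use parts 2–4 of Lemma 1 and the first row of the table. The contribution is at most
$$m^{O(1)}\mathcal M_\rho^m\,2^{-\rho m'/T}\,\psi(\rho,\lambda_\ell)^{m'}\varphi(\lambda)^m\le m^{O(1)}\Gamma_1^m.$$
This inequality uses $m-m'=3n_0$, the bound $\varphi(\lambda)\le\min\{1,e^{2\beta\bar\alpha}\varphi(\lambda_\ell)\}$ from (4), and (3).

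On $\mathcal W\setminus\mathcal Z$, we have $\omega(r^+)\le e^{O(m)}\Omega$, and (4) gives $\lambda U\le(1-1/J)U^\circ+1$. By (7), $\mathbb Ee^{U^\circ}\le e^{O(m)}$. Also $\Pr(\mathcal Z^c)\le2Dme^{-m^2/2}$. By Hölder's inequality, the contribution is at most
$$e^{O(m)}\big(\mathbb Ee^{U^\circ}\big)^{1-1/J}\Pr(\mathcal Z^c)^{1/J}\le e^{O(m)-m^2/(2J)}.$$
Fix $m$ so large that these two contributions sum to at most $\Gamma_2^m/2$. This also fixes $L_{\min}$.

On $\mathcal W^c$, the contribution is at most $e^{O(m)+\bar g\bar U}\,\mathbb E[\Omega\mathbf 1_{\mathcal W^c}]$. By dominated convergence, this is at most $\Gamma_2^m/2$ for large $W$.

Hence $\mathbb EV^+\le\Gamma_2^mV$ in these frames. None of the choices depends on $\theta$. ∎

### C. Proof of Theorem 1

Rescale energy so that $\tau=1$.

**Part (a).** Choose $\Gamma_T<\Gamma_1<\Gamma_2<\Gamma'$ with $\Gamma_2\ne1$, and use the policy of Section III. Let $V_k$ be the Lyapunov function at time $km$. Assumption 1 gives $\mathbb EV_0<\infty$, so Lemma 2 gives $\mathbb EV_k\le C(1+\Gamma_2^{km})$.

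Inside frame $k$, each state is a fixed linear function of $\mathbf x(km)$, $\hat{\mathbf x}$, the plant noises and the data-slot inputs. The first two have squared norm at most $CV_k$. The data-slot inputs have uniformly bounded second moments, because $|X|\le2m^2\bar\Lambda$, the noise $Z$ is Gaussian, and $\iota$ grows polynomially. Thus $\mathbb E\|\mathbf x(n)\|^2\le C(1+\mathbb EV_k)$ throughout the frame, which proves (a).

**Part (b).** Fix $\rho$, $\lambda$ and $n\ge1$. For densities $p,p_0$, write $\langle p,p_0\rangle=\int p^{1/(1+\rho)}p_0^{\rho/(1+\rho)}$.

*Step 1: One slot.* Completing the square gives
$$\langle\mathcal{CN}(\mu,1),\mathcal{CN}(0,v)\rangle^{1+\rho}=v\Big(\frac{1+\rho}{v+\rho}\Big)^{1+\rho}\exp\Big(-\frac{\rho|\mu|^2}{v+\rho}\Big).$$
For $\kappa\le\rho/(1+\rho)$ and $v=\rho(1-\kappa)/\kappa$, this equals $G_\rho(\kappa)e^{-\kappa|\mu|^2}$.

Along the $j$th left singular vector of $\mathbf H$, take $\kappa=\min\{\lambda/\pi_j^2,\rho/(1+\rho)\}$, with $\pi_j=0$ for $j>N_0$. This defines a Gaussian density $R_{\mathbf H}$ such that, for every $\mathbf s$,
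$$\langle\mathcal{CN}(\mathbf H\mathbf s,\mathbf I),R_{\mathbf H}\rangle^{1+\rho}\ge e^{-\lambda\|\mathbf s\|^2}\prod_jG_\rho(\lambda/\pi_j^2).\tag{16}$$

*Step 2: Many slots.* Condition on the fading and harvest sequences, on $\mathbf x(0)$, and on $\mathbf w(t)$ for $t\ge1$. Given also $\mathbf w(0)=\mathbf w$, each channel input and flag is a function of the earlier outputs. Let $p_{\mathbf w}$ be the resulting density of $y=(\mathbf y(0),\dots,\mathbf y(n-1))$, and let $p_0=\prod_{t<n}R_{\mathbf H(t)}$. By (1), along every output path,
$$\sum_{t<n}\|\mathbf s(t)\|^2\le E(0)+\sum_{t<n}\min\{\alpha(t),\theta\}.$$

The integrand of $\langle p_{\mathbf w},p_0\rangle$ is a product of $n$ factors, one for each slot. Dividing the $t$th factor by its integral over $\mathbf y(t)$ turns the product into a probability density. So $\langle p_{\mathbf w},p_0\rangle$ is an average, over output paths, of products of one-slot integrals. By (16), for every $\mathbf w$,
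$$\langle p_{\mathbf w},p_0\rangle^{1+\rho}\ge F_n:=e^{-\lambda E(0)}\prod_{t<n}\Big(e^{-\lambda\min\{\alpha(t),\theta\}}\prod_jG_\rho(\lambda/\pi_j(t)^2)\Big).\tag{17}$$

*Step 3: Expansion by the plant.* Fix a ball to which $\mathbf w(0)$ assigns positive probability. Let $\mathbb E'$ and $\Pr'$ refer to $\mathbf w(0)$ conditioned to lie in this ball.

Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $\mathbf A^{n-1}$, let $(p_i)$ attain $\mathcal M_\rho$, and put $\Xi_n=\prod_i\max\{1,\sigma_i\}^{p_i/\rho}$. Yamamoto's theorem [18] states that the $n$th root of the $i$th singular value of $\mathbf A^n$ tends to $|\mu_i(\mathbf A)|$. Hence $\Xi_n^{\rho/n}\to\mathcal M_\rho$.

For any $\mathbf c$, the points of the ball with $\|\mathbf A^{n-1}\mathbf w+\mathbf c\|\le t$ lie in a box with sides at most $C\min\{1,t/\sigma_i\}$. By Assumption 2 and $p_i/\rho\le1$, for $t\ge1$,
$$\Pr{}'\big(\|\mathbf A^{n-1}\mathbf w+\mathbf c\|\le t\big)\le C\prod_i\min\{1,t/\sigma_i\}\le Ct^{2/\rho}/\Xi_n.$$
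Integrating over level sets, with $t=\upsilon^{-\rho/2}$, gives uniformly in $\mathbf c$
$$\mathbb E'\big(1+\|\mathbf A^{n-1}\mathbf w+\mathbf c\|^2\big)^{-1/\rho}\le\int_0^1\min\Big\{1,\frac C{\upsilon\,\Xi_n}\Big\}d\upsilon\le\frac{C(1+\ln\Xi_n)}{\Xi_n}.\tag{18}$$

*Step 4: Hölder's inequality.* Under our conditioning, $\mathbf x(n)=\mathbf A^{n-1}\mathbf w+\mathbf c(y,\gamma)$, where the flag string $\gamma$ takes at most $2^{n/T}$ values. Put $\Upsilon=1+\|\mathbf x(n)\|^2$, a function of $(\mathbf w,y)$. By (17) and Hölder's inequality,
$$F_n\le\big(\mathbb E'\langle p_{\mathbf w},p_0\rangle\big)^{1+\rho}\le\Big(\mathbb E'\!\int p_{\mathbf w}\Upsilon\,dy\Big)\Big(\mathbb E'\!\int p_0\Upsilon^{-1/\rho}dy\Big)^\rho.$$
In the last factor, bound $\Upsilon^{-1/\rho}$ by the sum of $(1+\|\mathbf A^{n-1}\mathbf w+\mathbf c(y,\gamma)\|^2)^{-1/\rho}$ over all flag strings. Since $p_0$ does not depend on $\mathbf w$, (18) applies for each $y$ and $\gamma$.

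Removing the conditioning on the ball costs a constant factor. Averaging over the remaining variables gives
$$1+\mathbb E\|\mathbf x(n)\|^2\ge\frac{\Xi_n^\rho\,2^{-\rho n/T}}{C(1+\ln\Xi_n)^\rho}\,\mathbb EF_n.$$
The expectation $\mathbb EF_n$ factors by independence. Take $n$th roots, let $n\to\infty$, and take the supremum over $\rho$ and $\lambda$.

The argument allowed both ends to use the whole fading and harvest sequences, and the sensor to use past outputs. This proves the last assertion as well. ∎

### D. Proof of Proposition 1

We first show that $\delta^2\ge2$. Let $b_0=\|\mathbf B\boldsymbol\Psi\mathbf A\|$, and suppose that $b_0\Theta<1$. For $\mathbf x\ne0$, write $\mathbf A\mathbf x=\mathbf A_c\mathbf x+\mathbf d$, so that $\|\mathbf x\|>\Theta\|\mathbf d\|$. By the definition of $\Theta$,
$$\mathbf x^\top(\mathbf A^\top\mathbf Q\mathbf A-\mathbf Q)\mathbf x\le-\mu_{\min}(\mathbf Q-\mathbf A_c^\top\mathbf Q\mathbf A_c)\|\mathbf x\|^2+2\|\mathbf A_c^\top\mathbf Q\|\|\mathbf x\|\|\mathbf d\|+\|\mathbf Q\|\|\mathbf d\|^2<0.$$
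Then $\mathbf A$ would have spectral radius below one. Hence $b_0\Theta\ge1$, and
$$(1+\|\mathbf A_c\|\Theta)b_0\ge b_0+\|\mathbf A_c\|\ge\|\mathbf A\|\ge1.$$
This gives $\delta^2\ge2/\varepsilon\ge2$.

Next, $G_\rho(\kappa)\le(c_\rho\kappa)^\rho$ for all $\kappa$, where $c_\rho=(1+\rho)^{1/\rho}(1+1/\rho)\le e(1+K/2)$. Put $g=\prod_{j\le K}\pi_j^{2/K}$. The AM–GM inequality gives $\mathbb E[\tilde\pi^{-1}\mid\mathbf H]=\frac1K(\sum_{j\le K}\pi_j^{-1})^2\ge K/g$. Since $\rho K\ge1$,
$$\prod_jG_\rho(\lambda/\pi_j^2)\le\min\{1,(c_\rho\lambda/g)^{\rho K}\}\le\frac{c_\rho\lambda}g\le\frac{3e}2\,\lambda\,\mathbb E[\tilde\pi^{-1}\mid\mathbf H].$$

Take $\xi$ for which (10) holds. Use the last bound when all $K$ possible values of $\tilde\pi$ are at least $\xi$. Otherwise use the bound $1$; this case has probability at most $K\Pr(\tilde\pi<\xi)$. Since $\lambda e^{-\lambda\alpha/\tau}\le\tau/(e\alpha)$ and $\mathcal M_\rho\le a_1^2\le\mathcal M(\mathbf A\mathbf A^\top)$,
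$$\Gamma_\infty\le\mathcal M(\mathbf A\mathbf A^\top)\Big(K\Pr(\tilde\pi<\xi)+\tfrac32\tau\,\mathbb E[1/\alpha]\,\mathbb E[\tilde\pi^{-1}\mid\tilde\pi\ge\xi]\Big).$$
The right side is below one by (10), because $\delta^2K\mathcal M(\mathbf A)\ge2$. ∎

### E. Proof of Proposition 2

Take $\tau=1$. Since $G_2(\kappa)\le27\kappa^2/4$, we have $\Gamma_\infty\to0$ as $\alpha\to\infty$.

Now fix $\alpha$, put $C_0=8\pi_1^2\alpha+1$, and choose $0<\vartheta<4(\ln a)/C_0$. Let the plant noise have density proportional to $(1+|w|)^{-3-\vartheta}$. Both assumptions hold.

Condition on $w(t)$ for $t\ge1$. Without flags, $x(n)=a^{n-1}(w(0)-\hat w(y))$ for some function $\hat w$ of the outputs. Let $p_w$ be the output density given $w(0)=w$.

For one slot with inputs $\mathbf s$ and $\mathbf s'$, the output densities satisfy $\int(p')^2/p=e^{2\|\mathbf H(\mathbf s'-\mathbf s)\|^2}$. Normalizing slot by slot as in Appendix C, we obtain for all $w,w'$ and all large $n$
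$$\int p_{w'}^2/p_w\le e^{8\pi_1^2(E(0)+\alpha n)}\le e^{C_0n}.$$

Put $R=4e^{C_0n/2}$ and $\mathcal A=\{\hat w>R/2\}$. There are two cases.

- If $p_{w'}(\mathcal A)\le\frac12$ for all $w'\in[R,2R]$, then $\mathbb E(w(0)-\hat w)^2\ge\frac{R^2}8\Pr(R\le w(0)\le2R)\ge R^{-\vartheta}/C$.
- Otherwise, the Cauchy–Schwarz inequality gives $p_w(\mathcal A)\ge e^{-C_0n}/4$ for all $w\in[0,1]$. For these $w$ the error on $\mathcal A$ is at least $R/4$, so $\mathbb E(w(0)-\hat w)^2\ge\frac14\Pr(0\le w(0)\le1)$.

In both cases $\mathbb E\,x(n)^2\ge a^{2n}e^{-\vartheta C_0n/2}/C$, which tends to infinity. ∎
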